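# A Sharp Lower Bound on the Error in Boundary Regional Control of Caputo Diffusion with a Quadratic Source in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation ${}^CD^\alpha_{0^+}y-\Delta y=y^2+\mathbf Bu$, $0<\alpha\le1$, in a box of dimension $2\le n\le5$, with Neumann conditions and zero initial state. We prove that the value of the final state at one point outside the actuator bounds all spatial derivatives of the state near that point, with constants independent of the control and of the horizon. Consequently, on a boundary rectangle at positive distance from the actuator, the reachable traces are nowhere dense and all their limits are real analytic. For targets of small size $\varepsilon$ in $H^s$, $s>1/2$, the worst-case error in $H^{1/2}$ is at least $c\,\varepsilon(\log\frac1\varepsilon)^{1/2-s}$. This order is attained when arbitrary bounded forces act on an open set and the rectangle avoids the edges of the box. The linear system is then approximately controllable. The two targets simulated by Tajani, El Alaoui and Torres lie at positive distance from the reachable set. An example shows that the pointwise estimate fails in every dimension $n\ge6$.

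**Keywords:** Caputo derivative, Semilinear systems, Regional controllability, Reachable sets, Universal estimates.

**MSC:** 35R11, 35B45, 93B05, 93C10.

## 1. Introduction

Diffusion equations with a fractional time derivative describe transport in media with memory. Often the state of such a system has to be prescribed only on part of the domain or of its boundary. This is the subject of regional controllability [10, 20]. Linear fractional diffusion is approximately controllable from any open set [9], although memory obstructs exact steering to zero [2, 15].

Tajani, El Alaoui and Torres [19] studied semilinear Caputo systems whose linear part is approximately regionally controllable. Under a range condition, they reach every target in a small ball of the linear reachable space, normed by the cost of the control. It is natural to ask whether this ball can be replaced by a ball of a Sobolev space, at least if one accepts approximate steering and arbitrarily large controls. Their simulations, with a quadratic nonlinearity and polynomial targets, seem to suggest so.

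We show that the answer is negative, and we measure the failure. We work with the system of those simulations:

$$
\begin{cases}
{}^CD^\alpha_{0^+}y-\Delta y=y^2+\mathbf Bu(t)&\text{in }\Omega\times(0,T],\\
\partial_\nu y=0&\text{on }\partial\Omega\times(0,T],\\
y(\cdot,0)=0&\text{in }\Omega .
\end{cases}\tag{1}
$$

Here $0<\alpha\le1$, $\Omega=\prod_{i=1}^n(0,\ell_i)$, and the force $\mathbf Bu(t)$ is supported in a nonempty compact set $D\subset\overline\Omega$. All states are real valued. We write $d(x)=\operatorname{dist}(x,D)$.

For $2\le n\le5$, which includes the planar and three-dimensional cases of [19], Theorem 1 gives

$$
|\partial_x^\gamma y(x,T)|\le C^{|\gamma|+1}|\gamma|!\,\bigl(|y(x,T)|+d(x)^{-2}\bigr)^{1+|\gamma|/2},\qquad x\in\overline\Omega\setminus D,
$$

where $C$ depends only on $n$ and $\alpha$. On a boundary rectangle $\varGamma$ at positive distance from $D$, every limit of reachable traces is therefore analytic (Corollary 1). Moreover, for $s>1/2$ and small $\varepsilon$, some target of norm at most $\varepsilon$ in $H^s(\varGamma)$ is missed in $H^{1/2}(\varGamma)$ by at least

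$$
c\,\varepsilon\,\bigl(\log(1/\varepsilon)\bigr)^{1/2-s},
$$

whatever the control and the horizon. This bound is sharp if all bounded forces on an open set are allowed and $\overline\varGamma$ avoids the edges of $\Omega$ (Theorem 2).

The closest earlier results concern $\alpha=1$. Approximate controllability survives globally Lipschitz nonlinearities [7]. For analytic nonlinearities, suitable small holomorphic targets are reachable [6, 14]. For strong absorption, Keller–Osserman barriers bound the state from both sides, independently of the control, and this destroys approximate controllability [5, 8]. For the source $y^2$, such barriers give only a bound from below. That bound excludes very negative targets but says nothing about small ones. The difficulty is to show that a large control cannot produce a small, oscillating final trace by passing through large, nearly singular states.

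To overcome it, we adapt two ideas from blow-up theory. One is the derivation of universal bounds from a Liouville property, due to Poláčik, Quittner and Souplet [16]. The other is the nondegeneracy of blow-up of Giga and Kohn [12], which we obtain here from a barrier compatible with memory. The Liouville property that we need is Quittner's theorem [17] when $\alpha=1$; see [13] for the different operator $(\partial_t-\Delta)^s$. For $\alpha<1$ we know of no published reference, so we prove it as an auxiliary lemma.

Section 2 contains the definitions and auxiliary lemmas. The main results are proved in Section 3. In Section 4 we apply them to the two examples of [19] and give a counterexample for $n\ge6$. Section 5 lists some open questions.

## 2. Preliminaries

We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $I=(-\infty,T]$ and $\delta_hv(t)=v(t)-v(t-h)$. For $\alpha<1$, put

$$
\partial^\alpha v(t)=\int_0^\infty\delta_hv(t)\,k(h)\,dh,\qquad k(h)=\frac{\alpha}{\Gamma(1-\alpha)}\,h^{-1-\alpha},
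$$

and let $\partial^1=\partial_t$. On functions vanishing for $t\le0$, this is the Caputo derivative. On bounded functions it is defined by duality. Set $L=\partial^\alpha-\Delta$.

**Definition 1.** Let $O\subset\mathbb R^n$ be open. A *solution* in $O\times I$ is a function $y$ that is bounded and continuous from $I$ into $L^6(K)$ for each compact $K\subset O$, and satisfies $Ly=y^2$ in the sense of distributions.

The equation is invariant under translations and under the scaling

$$
y^r(x,t)=r^2y(rx,r^{2/\alpha}t).
$$

We extend functions on $\Omega\times(0,T]$ by even reflections across the faces, and by zero for $t\le0$. Let $\widetilde D$ be the union of the reflected copies of $D$. Then $\operatorname{dist}(x,\widetilde D)=d(x)$ for $x\in\overline\Omega$.

**Definition 2.** A *trajectory* of (1) is a function whose extension is a solution in $(\mathbb R^n\setminus\widetilde D)\times I$.

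For $n\le3$, the mild solutions in $C([0,T];H^1(\Omega))$ used in [19] are trajectories. Nothing is required on $D$ itself. Thus our lower bounds cover distributed, zone and pointwise actuators, with controls of any size.

**Definition 3** (See [19]). A system is *approximately $\mathcal B$-controllable* on $\varGamma\subset\partial\Omega$ if the traces of its final states are dense in $H^{1/2}(\varGamma)$.

We use the following maximum principle, which is immediate from the formula for $\partial^\alpha$. Let $v$ be $C^2$ in $x$, $C^1$ in $t$, and bounded in the past. Then

$$
v(x,t)\le v(x_0,t_0)\ \text{ for $x$ near $x_0$ and all }t\le t_0\quad\Longrightarrow\quad Lv(x_0,t_0)\ge0.\tag{2}
$$

Let $G_\sigma$ be the heat kernel. For $\alpha<1$, let $p_\sigma(t)=\sigma^{-1/\alpha}p_1(\sigma^{-1/\alpha}t)$ be the probability density with Laplace transform $e^{-\sigma z^\alpha}$. It is smooth, unimodal, and positive exactly for $t>0$ [21]. The fundamental solution of $L+1$ is

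$$
Y(x,t)=\int_0^\infty e^{-\sigma}G_\sigma(x)\,p_\sigma(t)\,d\sigma .
$$

For $\alpha=1$ it is $Y=e^{-t}G_t\mathbf 1_{t>0}$. We have $\|\delta_hp_\sigma\|_{L^1}\le C\min(1,h\sigma^{-1/\alpha})$ and $\int t^{-\alpha}p_\sigma\,dt=C/\sigma$. Together with the usual Gaussian bounds, these give the following properties, which are classical for $\alpha=1$.

- **(Y1)** $Y$ has integral $1$ and a positive lower bound on each compact subset of $\{t>0\}$. Moreover, $Y(rx,r^{2/\alpha}t)\ge r^{2-n-2/\alpha}Y(x,t)$ for $0<r\le1$.
- **(Y2)** $\nabla Y\in L^1$ and $\|\delta_hY\|_{L^1}+\|\delta_h\nabla Y\|_{L^1}\le Ch^{\alpha/2}$.
- **(Y3)** If $n\le5$, then $Y\in L^1_tL^{3/2}_x$ and $\nabla Y\in L^1_tL_x^{6/5}$.
- **(Y4)** $(1+t^{-\alpha})(Y+|\nabla Y|+|\nabla^2Y|)$ is integrable on $\{|x|\ge1/4,\ t>0\}$.

If $v$ and $Lv$ belong to $L^\infty(I;L^1_{\rm loc}(O))$ and $\chi\in C_c^\infty(O)$, then

$$
\chi v=Y*(\chi Lv+\chi v+v\Delta\chi)-2\sum_i\partial_iY*(v\,\partial_i\chi).\tag{3}
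$$

To see this, compute $(L+1)(\chi v)$, mollify, and use that $Y*(L+1)\varphi=\varphi$ for test functions $\varphi$.

**Lemma 1.** *Let $n\le5$ and let $y$ be a solution in $O\times I$. Then $y$, $y_t$ and all their spatial derivatives are continuous and bounded on $K\times I$ for compact $K\subset O$. If $B_1\subset O$ and $|y|\le M$ in $B_1\times I$, then*

$$
|y_t|+|\nabla y_t|\le C,\qquad|\partial_x^\gamma y|\le C^{|\gamma|+1}|\gamma|!\qquad\text{in }B_{1/2}\times I,
$$

*where $C=C(n,\alpha,M)$.*

*Proof.* By (3), (Y3) and Hölder's inequality, $y$ is continuous and bounded on $K\times I$.

Suppose that $v$ and $Lv$ are bounded in $B_1\times I$. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and differentiate (3) for $|x|<1/4$, using (Y2) and (Y4). We find that $v$ and $\nabla v$ are continuous there. After scaling, we also get

$$
|\nabla v(x,t)|\le Cr^{-1}\sup_{B_r(x)\times I}|v|+Cr\sup_{B_r(x)\times I}|Lv|.\tag{4}
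$$

By induction, all spatial derivatives of $y$ are continuous and bounded on the sets $K\times I$.

Next, suppose that $|\delta_hy|\le Ch^\beta$ on these sets, with $0\le\beta<1$. By (3) and (Y2), $|\delta_h^2y|\le C\min(1,h^{\beta+\alpha/2})$ there. On bounded functions,

$$
\delta_h=\sum_{j\ge0}2^{-j-1}\delta^2_{2^jh}.
$$

Hence $|\delta_hy|\le Ch^{\min(1,\beta+\alpha/4)}$. After finitely many steps, $y_t$ is bounded. Since $Ly_t=2yy_t$, the previous paragraph applies to $y_t$ and its spatial derivatives. All these estimates are quantitative.

Finally, we prove by induction on $j=|\gamma|$ that

$$
|\partial_x^\gamma y(x,t)|\le M a^j\,\frac{j!}{(j+1)^2}\,(1-|x|)^{-j}\qquad\text{in }B_1\times I.
$$

Assume this up to order $j$. Since $\sum_{i=0}^j(i+1)^{-2}(j-i+1)^{-2}\le C(j+1)^{-2}$, the Leibniz rule bounds $\partial_x^\gamma(y^2)$ by $CM$ times the right-hand side. Apply (4) to $\partial_x^\gamma y$ with $r=(1-|x|)/(j+2)$. On $B_r(x)$ the weight $(1-|\cdot|)^{-j}$ increases at most by a factor $e$. The bound of order $j+1$ follows if $a\ge C(1+M)$. ∎

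**Lemma 2** (See [11]). *If $n\le5$, the only nonnegative $C^2$ solution of $-\Delta w=w^2$ in $\mathbb R^n$ is zero.*

We need a quantitative form of this fact. Put $\psi(x)=\exp\bigl(-\sqrt{1+|x|^2}\bigr)$.

**Lemma 3.** *Let $n\le5$ and $q\ge4$. There is $C=C(n,q)$ such that every nonnegative $w\in C^2(\mathbb R^n)$ satisfies*

$$
\int\psi\,w^q\le C+C\int\psi\,|\Delta w+w^2|^{q/2}.
$$

*Proof.* Assume $w\not\equiv0$, and set $g=\Delta w+w^2$ and $\mu=2q-n>0$. Define $\rho(x)>0$ by

$$
\rho(x)^\mu\int_{B_{\rho(x)}(x)}w^q=1 .
$$

Inclusion of balls shows that $\rho$ is $1$-Lipschitz. We claim that, for some $K=K(n,q)$,

$$
\int_{B_{K\rho(x)}(x)}\rho^\mu|g|^{q/2}\ge\frac1K\qquad\text{for all }x.\tag{5}
$$

Suppose that (5) fails for $K=j$, with a function $w_j$, its radius $\rho_j$, and a point $x_j$. Let $z_j$ minimize $\rho_j(z)+2|z-x_j|/j$, and put $r_j=\rho_j(z_j)$. The ball $B_{jr_j/4}(z_j)$ lies in $B_{j\rho_j(x_j)}(x_j)$, and $\rho_j\ge r_j/2$ on it. Thus $v_j(z)=r_j^2w_j(z_j+r_jz)$ satisfies

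$$
\int_{B_1}v_j^q=1,\qquad\sup_{|z|<j/4}\int_{B_{1/2}(z)}v_j^q\le2^\mu,\qquad\int_{B_{j/4}}|\Delta v_j+v_j^2|^{q/2}\le\frac{2^\mu}{j}.
$$

By elliptic estimates, $(v_j)$ is bounded in $W^{2,q/2}_{\rm loc}$. This space embeds compactly in $L^q_{\rm loc}$ because $q>n/2$. A subsequence converges to a nonzero solution $v\ge0$ of $-\Delta v=v^2$. Since $q>n/2$, the usual bootstrap shows that $v$ is smooth. This contradicts Lemma 2 and proves (5).

Let $\bar\rho=\min(\rho,1)$, so that $\int_{B_{\bar\rho(x)}(x)}w^q\le\bar\rho(x)^{-\mu}$. Multiply by $\psi(x)\bar\rho(x)^{-n}$ and integrate. If $|x-z|<\bar\rho(z)/2$, then $z\in B_{\bar\rho(x)}(x)$, and the values of $\bar\rho$ and $\psi$ at $x$ and $z$ are comparable. Fubini's theorem therefore gives

$$
\int\psi w^q\le C\int\psi\bar\rho^{-2q}\le C+C\int_{\{\rho\le1\}}\psi\rho^{-2q}.
$$

If $\rho(x)\le1$ and $|x-z|<K\rho(x)$, then $\psi(x)\le e^K\psi(z)$ and $\rho(z)+|x-z|\le(2K+1)\rho(x)$. So, by (5),

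$$
\int_{\{\rho\le1\}}\psi\rho^{-2q}\le C\int\psi(z)\rho(z)^\mu|g(z)|^{q/2}\int\frac{dx}{(\rho(z)+|x-z|)^{2q}}\,dz=C\int\psi|g|^{q/2}.\qquad∎
$$

**Lemma 4.** *If $n\le5$, every bounded nonnegative solution $w$ in $\mathbb R^n\times\mathbb R$ is zero.*

*Proof.* For $\alpha=1$, this is the case $p=2$ of [17, Theorems 1 and 4]. Let $\alpha<1$. As in [17], we combine energy dissipation with Lemma 2. The energy is a history functional of the type used by Dafermos [4]. Put

$$
Q[v]=\frac12\int_0^\infty(\delta_hv)^2k(h)\,dh,\qquad P=\frac12\int_0^\infty(\delta_hw)^2|k'(h)|\,dh .
$$

Lemma 1 justifies the identities

$$
v\,\partial^\alpha v=\tfrac12\partial^\alpha(v^2)+Q[v],\qquad w_t\,\partial^\alpha w=\partial_tQ[w]+P,\tag{6}
$$

for $v=w$ and $v=\delta_hw$, as well as the integrations by parts below.

Let $\eta(t)=(1+t^2)^{-(1+\alpha)/2}$ and $\phi=\psi\eta$. Then

$$
|\eta'|\le\eta,\qquad|\nabla\psi|+|\Delta\psi|\le C\psi,\qquad\int_1^\infty\eta(t+h)k(h)\,dh\le C\eta(t).\tag{7}
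$$

In particular, the adjoint of $\partial^\alpha$ maps $\eta$ to a function bounded by $C\eta$. The first identity in (6) thus gives

$$
\iint\phi\,\bigl(Q[v]+|\nabla v|^2\bigr)\le\iint\phi\,vLv+C\iint\phi\,v^2.\tag{8}
$$

Set

$$
q=3+\frac1\alpha,\qquad X=\iint\phi P,\qquad Z=\iint\phi\,(1+w)^q .
$$

Both integrals are finite. The constants below do not depend on $w$.

(i) We show that $Z\le C(1+X)$. Let

$$
W=1+w+\sup_{0<H\le1}\frac1H\int_0^Hw(x,t-h)\,dh+\int_1^\infty w(x,t-h)k(h)\,dh .
$$

The maximal theorem on unit intervals, Jensen's inequality and (7) give $\iint\phi W^q\le CZ$. Splitting the integral that defines $\partial^\alpha w$ at $H\le1$, we get

$$
|\partial^\alpha w|\le CP^{1/2}H^{(1-\alpha)/2}+CH^{-\alpha}W .
$$

The choice $H^{-\alpha}=(1+P)^{1/q}$ yields

$$
|\partial^\alpha w|^{q/2}\le C(1+P)+C(1+P)^{1/2}W^{q/2}.
$$

Since $\Delta w+w^2=\partial^\alpha w$, Lemma 3 at each time gives $Z\le C(1+X)+C(1+X)^{1/2}Z^{1/2}$. This proves (i).

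(ii) We show that $X\le CZ^\theta$, where $\theta=\bigl(3+\frac{1-\alpha}{2\alpha}\bigr)/q<1$. Multiplying the equation by $\phi w_t$ and using (6), we obtain

$$
X=\iint\phi_t\Bigl(Q[w]+\tfrac12|\nabla w|^2-\tfrac13w^3\Bigr)-J,\qquad J=\iint\eta\,w_t\,\nabla w\cdot\nabla\psi .
$$

By (8) and Hölder's inequality,

$$
\iint\phi\,\bigl(Q[w]+|\nabla w|^2+w^2+w^3\bigr)\le CZ^\theta .
$$

It remains to estimate $J$. For $0<\beta<1$, let

$$
N_\beta(f)=\iint\phi\Bigl(|f|^2+\int_0^1|\delta_hf|^2h^{-1-2\beta}\,dh\Bigr).
$$

With $\zeta=\eta^{1/2}$, we have $\int\psi\,\|\zeta f\|_{H^\beta(\mathbb R)}^2\,dx\le CN_\beta(f)$. Write $\eta w_t=\zeta(\zeta w)_t-\zeta\zeta'w$. Plancherel's theorem in $t$ gives

$$
|J|\le C\,N_{\frac{1+\alpha}2}(w)^{1/2}\,N_{\frac{1-\alpha}2}(\nabla w)^{1/2},\qquad N_{\frac{1+\alpha}2}(w)\le C(X+Z^\theta).
$$

Put $S_h=1+w(x,t)+w(x,t-h)$. Since $L\delta_hw=(S_h-1)\delta_hw$, inequality (8) implies

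$$
N_{\frac{1-\alpha}2}(\nabla w)\le CZ^\theta+C\iint\phi\int_0^1S_h(\delta_hw)^2h^{\alpha-2}\,dh .
$$

Let $\lambda>0$. The part where $S_hh^{2\alpha}\le\lambda$ contributes at most $C\lambda X$. On the remaining part the integrand is at most $S_h^3h^{\alpha-2}$, and $S_h$ is at most the larger of the values of $2(1+w)$ at $t$ and $t-h$. We treat the two values separately, shifting time in the second case and using $\eta(t+h)\le e\,\eta(t)$. Integration over $h^{2\alpha}>\lambda/(2+2w)$ bounds this part by

$$
C_\lambda\iint\phi\,(1+w)^{3+\frac{1-\alpha}{2\alpha}}\le C_\lambda Z^\theta .
$$

For small $\lambda$ we obtain $|J|\le X/2+CZ^\theta$, which proves (ii).

Together, (i) and (ii) give $Z\le C$. Applying this bound to the rescaled solution $w^R$, we find

$$
\int_{|t|<R^{2/\alpha}}\int_{B_R}w^q\le CR^{\,n+2/\alpha-2q}=CR^{\,n-6}.
$$

Letting $R\to\infty$ gives $w=0$. ∎

The next lemma follows the rescaling scheme of [16].

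**Lemma 5.** *Let $n\le5$. Let $y$ be a solution in $B_3\times(-\infty,0]$ that vanishes for all sufficiently negative $t$. Then, with $C_0=C_0(n,\alpha)\ge1$,*

$$
-C_0\le y(x,t)\le C_0(1+|t|^{-\alpha})\qquad\text{for }|x|\le1,\ t<0.
$$

*Proof.* The Keller–Osserman barrier $b(x)=(16n+96)(4-|x|^2)^{-2}$ satisfies $\Delta b\le b^2$ in $B_2$. If $-y-b$ were positive somewhere, it would attain a positive maximum. There (2) would give $0\le-y^2+b^2<0$. Hence $y\ge-b\ge-C(2-|x|)^{-2}$.

Let $R(x,t)=\min(2-|x|,|t|^{\alpha/2})$. It suffices to bound $\max R^2y$ over $\overline B_2\times(-\infty,0]$. Suppose that, for solutions $y_j$, this maximum equals $K_j^2\to\infty$ and is attained at $(x_j,t_j)$. Put $r_j=y_j(x_j,t_j)^{-1/2}$ and

$$
w_j(x,t)=r_j^2\,y_j(x_j+r_jx,\ t_j+r_j^{2/\alpha}t).
$$

For $|x|\le K_j/2$ and $t\le K_j^{2/\alpha}/2$, the value of $R$ at the corresponding point is at least $K_jr_j/2$. On this set, which contains the whole past, we therefore have

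$$
-CK_j^{-2}\le w_j\le4,\qquad w_j(0,0)=1 .
$$

By Lemma 1, a subsequence converges locally uniformly. By dominated convergence, its limit is a solution in $\mathbb R^n\times\mathbb R$. The limit is bounded, nonnegative and nonzero, contrary to Lemma 4. ∎

We also recall the propagation of smallness for harmonic functions. The form below follows from the usual $L^2$ form and the mean value property.

**Lemma 6** (See [1]). *Let $U$ be a bounded connected open set, $U_0\subset U$ a nonempty open set, and $K\subset U$ compact. There are $C>0$ and $\theta\in(0,1)$ such that every harmonic function $\Phi$ in $U$ satisfies*

$$
\sup_K|\Phi|\le C\,\|\Phi\|_{L^1(U_0)}^\theta\|\Phi\|_{L^2(U)}^{1-\theta}.
$$

## 3. Limits of Regional $\mathcal B$-Controllability

The upper bound of Lemma 5 degenerates at the final time, which is the time that matters for controllability. We first show that a solution that is moderate until shortly before that time remains bounded.

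**Lemma 7.** *Let $n\le5$ and $C_*\ge1$. There are $\tau_0\in(0,1)$ and $C$, depending only on $n,\alpha,C_*$, with the following property. Suppose that a solution in $B_3\times(-\infty,0]$ satisfies, for $|x|\le2$,*

$$
y\le1\quad\text{if }t\le-\tau_0,\qquad y\le C_*|t|^{-\alpha}\quad\text{if }-\tau_0<t<0 .
$$

*Then $y\le C$ in $B_{1/2}\times(-\infty,0]$.*

*Proof.* Fix an odd integer $N\ge2/\alpha$, and put $\kappa=\Gamma(2\alpha)/(8\Gamma(\alpha))$. Define

$$
m(x)=\tau_0(1-|x|^2)^N,\qquad\tau=m(x)-t,\qquad\bar y=1+\kappa\tau^{-\alpha}
$$

on the set $\mathcal P=\{|x|\le2,\ t<\min(0,m(x))\}$. This set contains the past of each of its points. From $\Gamma(\alpha)\tau^{-\alpha}=\int_0^\infty\lambda^{\alpha-1}e^{-\lambda\tau}d\lambda$ and $\partial^\alpha e^{\lambda t}=\lambda^\alpha e^{\lambda t}$, we get

$$
\partial^\alpha\bar y=8\kappa^2\tau^{-2\alpha}.
$$

We claim that $y<\bar y$ in $\mathcal P$ if $\tau_0$ is small. This holds for $t\le-\tau_0$. Also, $y$ is bounded, while $\bar y\to\infty$ as $\tau\to0$. If the claim fails, there is therefore a first contact point $(x_0,t_0)\in\mathcal P$, with $-\tau_0<t_0<0$. Since $m(x_0)>-\tau_0$, we have $|x_0|<2$. By (2),

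$$
L\bar y\le Ly=\bar y^2\qquad\text{at }(x_0,t_0).\tag{9}
$$

At this point $\kappa\tau^{-\alpha}\le C_*|t_0|^{-\alpha}$. Hence $|t_0|\le C\tau$ and $|m|\le C\tau$, with $C$ independent of $\tau_0$. Moreover, $\tau\le2\tau_0$ and

$$
|\nabla m|\le C\tau_0^{1/N}|m|^{1-1/N},\qquad|\Delta m|\le C\tau_0^{2/N}|m|^{1-2/N}.
$$

Since $2/N\le\alpha$, it follows that

$$
|\Delta\bar y|\le C\tau^{-\alpha}(\tau_0/\tau)^{2/N}\le C\tau_0^\alpha\,\tau^{-2\alpha}.
$$

Choose $\tau_0$ so that $C\tau_0^\alpha\le4\kappa^2$ and $\kappa(2\tau_0)^{-\alpha}>1$. Then $L\bar y\ge4\kappa^2\tau^{-2\alpha}>\bar y^2$, which contradicts (9). The claim follows.

Finally, $\tau\ge\tau_0(3/4)^N$ for $|x|<1/2$ and $t<0$. This bounds $y$ there, and at $t=0$ by continuity. ∎

We can now prove that a single value of the final state controls the whole nearby history.

**Theorem 1.** *Let $2\le n\le5$ and $0<\alpha\le1$. There is $C=C(n,\alpha)$ with the following property. For any $T>0$, any trajectory $y$ of (1), and any $x_0\in\overline\Omega\setminus D$, put*

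$$
\varrho=\varrho(x_0)=\bigl(|y(x_0,T)|+d(x_0)^{-2}\bigr)^{-1/2}.
$$

*Then, for every multi-index $\gamma$,*

$$
|\partial_x^\gamma y(x,t)|\le C^{|\gamma|+1}|\gamma|!\,\varrho^{-2-|\gamma|}\qquad\text{for }|x-x_0|\le\varrho/C,\quad0\le t\le T.\tag{10}
$$

*Proof.* Translate $(x_0,T)$ to the origin and rescale by $\varrho/3$. We obtain a solution in $B_3\times(-\infty,0]$, still denoted by $y$, that vanishes for very negative $t$ and satisfies $|y(0,0)|\le1$. By Lemmas 1 and 5, it suffices to prove that $y\le C$ in $B_c\times(-\infty,0]$, where $c$ and $C$ depend only on $n$ and $\alpha$.

(i) We first derive an integral bound from the value $y(0,0)$. Evaluate (3) at the origin, with $\chi\in C_c^\infty(B_1)$, $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. By Lemma 5 and (Y4), the terms containing derivatives of $\chi$ are bounded by a constant. Thus $Y*\bigl(\chi(y^2+y)\bigr)(0,0)\le C$. Since $y^2\le2(y^2+y)+1$, we get

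$$
\int_{-\infty}^0\int_{B_{1/2}}Y(x,-t)\,y^2\,dx\,dt\le C .
$$

By (Y1), the rescaled solutions satisfy

$$
\int_{-\infty}^0\int_{B_3}Y(x,-t)\,(y^r)^2\,dx\,dt\le Cr^2,\qquad0<r\le\tfrac16.\tag{11}
$$

(ii) We now check the assumptions of Lemma 7 for $y^r$. Take $C_*=2C_0$, let $\tau_0$ be given by that lemma, and assume also that $C_0r^2\le1/2$. Lemma 5 gives

$$
|y^r(x,t)|\le\tfrac12+C_0|t|^{-\alpha}\qquad\text{for }|x|\le6,\ t<0 .
$$

Hence $y^r\le C_*|t|^{-\alpha}$ for $-1<t<0$, and $y^r\le1$ for $t\le-\tau_1:=-(2C_0)^{1/\alpha}$.

By Lemma 1, $y^r$ is Lipschitz on $B_3\times(-\infty,-\tau_0]$, with a constant independent of $r$ and $y$. Suppose that $y^r>1$ at a point of $\overline B_2\times[-\tau_1,-\tau_0]$. Then $y^r>1/2$ on a backward cylinder of fixed size. By (Y1), the left-hand side of (11) is then at least a fixed positive constant. This is impossible for a suitably small $r=r(n,\alpha)$.

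For this $r$, Lemma 7 gives $y\le Cr^{-2}$ in $B_{r/2}\times(-\infty,0]$, as required. ∎

We turn to boundary targets. Let $F$ be the face $\{x_1=0\}$ of $\Omega$. We use the following hypotheses.

**(H₁)** $2\le n\le5$, and $\varGamma$ is a nonempty relatively open rectangle in $F$, with sides parallel to the axes, such that $\overline\varGamma\cap D=\emptyset$.

**(H₂)** $D$ has interior points, and every $f\in L^\infty(D\times(0,T))$ is an admissible force $\mathbf Bu$.

Let $\mathcal R$ be the set of traces $y(\cdot,T)|_\varGamma$, taken over all $T>0$ and all trajectories.

**Corollary 1.** *Assume (H₁). For every $M>0$ there is $a\ge1$ such that each $z\in\mathcal R$ with $\|z\|_{L^2(\varGamma)}\le M$ satisfies*

$$
|\partial^\gamma z|\le a^{|\gamma|+1}|\gamma|!\qquad\text{on }\overline\varGamma\tag{12}
$$

*for all tangential derivatives. Consequently, a sequence in $\mathcal R$ that converges in $L^2(\varGamma)$ converges in every $C^j(\overline\varGamma)$, and its limit is real analytic. The set $\mathcal R$ is nowhere dense in $H^s(\varGamma)$ for every $s\ge0$.*

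*Proof.* By (10), $|\nabla y(x,T)|\le C\varrho(x)^{-3}$. The function $d^{-2}$ has local Lipschitz constant at most $2d^{-3}\le2\varrho^{-3}$. Hence $\varrho$ is Lipschitz on $\overline\varGamma$, with a constant depending only on $n$ and $\alpha$. For $x_0\in\overline\varGamma$, we obtain

$$
\int_\varGamma\frac{dx}{(\varrho(x_0)+C|x-x_0|)^4}\le\int_\varGamma\varrho^{-4}\le2M^2+2\int_\varGamma d^{-4}.
$$

Since $\dim\varGamma\le4$, the left-hand side tends to infinity as $\varrho(x_0)\to0$, uniformly in $x_0$. Thus $\varrho$ has a positive lower bound on $\overline\varGamma$ that is independent of $z$, and (10) gives (12).

The statement on sequences follows from the Arzelà–Ascoli theorem. Likewise, bounded subsets of the closure of $\mathcal R$ in $H^s(\varGamma)$ are relatively compact. That closure therefore contains no ball. ∎

The linear system behaves in the opposite way. Let $A=-\Delta$ with Neumann conditions. Put $\mathcal E(t)=\int_0^\infty p_\sigma(t)e^{-\sigma A}d\sigma$ for $\alpha<1$, and $\mathcal E(t)=e^{-tA}$ for $\alpha=1$. The linear state produced by a force $f$ is $\mathcal E*f$. Standard semigroup bounds give

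$$
\|\mathcal E(t)\|_{L^\infty\to L^\infty}\le Ct^{\alpha-1},\qquad\|\mathcal E(t)\|_{L^2\to H^1}\le C\bigl(t^{\alpha-1}+t^{\alpha/2-1}\bigr),\tag{13}
$$

and $\int_0^\infty e^{-\lambda t}\mathcal E(t)\,dt=(\lambda^\alpha+A)^{-1}$.

Let $e_k=\prod_{i\ge2}\cos(k_i\pi x_i/\ell_i)$ be the Neumann eigenfunctions of $F$, with eigenvalues $\nu_k^2$. The next proof uses the duality method of quantitative Runge approximation [18].

**Proposition 1.** *Fix $T>0$ and assume (H₂). There is $C$ such that, whenever $N\ge1$ and $\nu_k\le N$, some force $f_k$ supported in $D$ satisfies*

$$
\|f_k\|_{L^\infty}\le e^{CN},\qquad\|(\mathcal E*f_k)(T)-e_k\|_{H^{1/2}(F)}\le Ce^{-N}.
$$

*In particular, the linear system is approximately $\mathcal B$-controllable on $F$, and hence on every rectangle in $F$.*

*Proof.* Fix an open ball $B\subset D\cap\Omega$. Let $\xi\in H^{1/2}(F)^*$ have norm one, and let $\varphi\in H^1(\Omega)$ solve

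$$
\int_\Omega\bigl(\nabla\varphi\cdot\nabla v+N^2\varphi v\bigr)=\langle\xi,v|_F\rangle\qquad\text{for all }v\in H^1(\Omega).
$$

Then $\|\varphi\|_{H^1}\le C$, and $\langle\xi,(A+N^2)^{-1}g|_F\rangle=\int\varphi g$ for $g\in L^2(\Omega)$.

Take

$$
v=\chi(x_1)\cosh\Bigl(x_1\sqrt{\nu_k^2+N^2}\Bigr)e_k,
$$

where $\chi$ is smooth, equals $1$ for $x_1\le\ell_1/3$, and vanishes for $x_1\ge2\ell_1/3$. The function $(A+N^2)v$ is bounded by $e^{CN}$ and supported in $S=\overline\Omega\cap\{\ell_1/3\le x_1\le2\ell_1/3\}$. Hence $|\langle\xi,e_k\rangle|\le e^{CN}\sup_S|\varphi|$.

After reflection across the lateral faces, $\varphi(x)\cos(Nx_{n+1})$ is harmonic in the slab $0<x_1<\ell_1$ of $\mathbb R^{n+1}$. Lemma 6 and Young's inequality give

$$
|\langle\xi,e_k\rangle|\le e^{CN}\|\varphi\|_{L^1(B)}^\theta\le e^{-N}+e^{C_1N}\|\varphi\|_{L^1(B)}.
$$

The last term is the supremum of $\xi$ over the convex set

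$$
\bigl\{(A+N^2)^{-1}g|_F:\ g\in L^\infty(B),\ \|g\|_{L^\infty}\le e^{C_1N}\bigr\}.
$$

By the Hahn–Banach theorem, some such $g$ satisfies $\|(A+N^2)^{-1}g-e_k\|_{H^{1/2}(F)}\le2e^{-N}$.

Set $\lambda=N^{2/\alpha}$ and $f_k=e^{\lambda(t-T)}g$. Then

$$
(\mathcal E*f_k)(T)=(A+N^2)^{-1}g-\int_T^\infty e^{-\lambda t}\mathcal E(t)g\,dt .
$$

By (13), the integral has $H^1$ norm at most $Ce^{C_1N-N^2T}\le Ce^{-N}$. This proves the estimates. The last assertion follows by letting $N\to\infty$, since the $e_k$ span a dense subspace of $H^{1/2}(F)$. ∎

We now determine the order of the accuracy that survives in the semilinear system.

**Theorem 2.** *Assume (H₁), and let $0<\alpha\le1$ and $s>1/2$.*

*(i) There are $c,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some target $z_d$ with $\|z_d\|_{H^s(\varGamma)}\le\varepsilon$ satisfies*

$$
\|y(T)-z_d\|_{H^{1/2}(\varGamma)}\ge c\,\varepsilon\Bigl(\log\frac1\varepsilon\Bigr)^{1/2-s}
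$$

*for all $T>0$ and all trajectories $y$ of (1).*

*(ii) Fix $T>0$. Assume also (H₂), and that $\overline\varGamma$ does not meet the relative boundary of $F$. There are $C,\varepsilon_1>0$ such that, if $\varepsilon\in(0,\varepsilon_1]$ and $\|z_d\|_{H^s(\varGamma)}\le\varepsilon$, some force bounded by $\varepsilon^{3/4}$ produces a bounded mild solution of (1) with*

$$
\|y(T)-z_d\|_{H^{1/2}(\varGamma)}\le C\,\varepsilon\Bigl(\log\frac1\varepsilon\Bigr)^{1/2-s}.
$$

*Proof.* (i) For $N\ge1$, let $z_d=c_0\varepsilon N^{-s}\cos(Nx_2)$. The constant $c_0$ is chosen, independently of $N$, so that $\|z_d\|_{H^s(\varGamma)}\le\varepsilon$. Let $z\in\mathcal R$. We may assume $\|z-z_d\|_{H^{1/2}(\varGamma)}\le1$. Then (12) holds with a constant $a$ independent of $z$, $N$ and $\varepsilon\le1$.

On $\mathbb R^{n-1}$, consider the operator

$$
\mathcal Sv(x_2,\dots,x_n)=\tfrac12\bigl(v(x_2,\dots,x_n)-v(x_2-\pi/N,x_3,\dots,x_n)\bigr).
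$$

It fixes $z_d$. Its Fourier symbol shows that

$$
\|\mathcal S\|_{L^2\to L^2}\le1,\qquad\|\mathcal S\|_{H^{1/2}\to L^2}\le CN^{-1/2}.
$$

Let $\varGamma'$ be the upper half of $\varGamma$ in the direction $x_2$. Fix $\vartheta>0$ such that $\pi\vartheta$ is smaller than both $1/a$ and the length of $\varGamma'$ in that direction. Take $N\ge1/\vartheta$ and $j=\lfloor\vartheta N\rfloor$. The values of $\mathcal S^jv$ on $\varGamma'$ depend only on $v|_\varGamma$. By (12),

$$
|\mathcal S^jz|\le\Bigl(\frac\pi{2N}\Bigr)^ja^{j+1}j!\le a\,2^{-j}\qquad\text{on }\varGamma'.
$$

On $\varGamma'$ we have $z_d=\mathcal S^jz+\mathcal S^j(z_d-z)$. Extending $z_d-z$ boundedly to $H^{1/2}(\mathbb R^{n-1})$, we deduce

$$
c\,\varepsilon N^{-s}\le\|z_d\|_{L^2(\varGamma')}\le C\,2^{-\vartheta N}+CN^{-1/2}\|z-z_d\|_{H^{1/2}(\varGamma)}.
$$

Choose $N$ so that $2^{-\vartheta N}=\varepsilon^2$. For small $\varepsilon$, the first term on the right is absorbed by the left-hand side. This proves (i).

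(ii) Extend $z_d$ boundedly to an $H^s$ function with compact support in the interior of $F$. Its cosine expansion $\sum z_ke_k$ satisfies $\sum(1+\nu_k)^{2s}|z_k|^2\le C\varepsilon^2$. Put $f=\sum_{\nu_k\le N}z_kf_k$. The sum has at most $CN^{n-1}$ terms, so Proposition 1 gives

$$
\|f\|_{L^\infty}\le\varepsilon e^{C_2N},\qquad\|(\mathcal E*f)(T)-z_d\|_{H^{1/2}(\varGamma)}\le C\varepsilon N^{1/2-s}.
$$

Choose $N=\log(1/\varepsilon)/(4C_2)$, so that $\|f\|_{L^\infty}\le\varepsilon^{3/4}$. By (13), for small $\varepsilon$ the map $y\mapsto\mathcal E*(f+y^2)$ is a contraction on a ball of radius $C\varepsilon^{3/4}$ in $L^\infty(\Omega\times(0,T))$. Its fixed point is bounded and lies in $C([0,T];H^1(\Omega))$, so it is a trajectory. Again by (13),

$$
\|y(T)-(\mathcal E*f)(T)\|_{H^1(\Omega)}\le C\varepsilon^{3/2}.
$$

Taking traces completes the proof. ∎

## 4. Examples

The first two examples use the data of [19, Section 4], where $\Omega=(0,1)^2$.

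**Example 1.** Let $\alpha=0.3$, $D=[0,0.2]\times[0.2,0.4]$, $\varGamma=\{0\}\times(0,0.1)$, and

$$
z_d(x_2)=7x_2^3-13x_2^2+3 .
$$

Hypothesis (H₁) holds. The extension of a trajectory is even in $x_2$ and smooth in space near the origin. Hence every $z\in\mathcal R$ satisfies $z'''(0)=0$. By Corollary 1, this condition passes to limits in $L^2(\varGamma)$. Since $z_d'''(0)=42$, we conclude that

$$
\inf_{T>0}\ \inf_y\ \|y(T)-z_d\|_{L^2(\varGamma)}>0,
$$

where $y$ ranges over all trajectories. This remains true if the scalar zone control is replaced by arbitrary forces on $D$. For the linear system with such forces, the infimum is zero by Proposition 1. The gap is therefore caused by the nonlinearity.

**Example 2.** Let $\alpha=0.6$, $D=\{(0.48,0.70)\}$, $\varGamma=\{0\}\times(0,0.3)$, and

$$
z_d(x_2)=2\Bigl(\frac{x_2^3}{42}-\frac{x_2^2}{1.3}+0.1\Bigr).
$$

Here $z_d'''(0)=2/7$, so this target is also at positive distance from $\mathcal R$.

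Our constants come from compactness arguments and are not explicit. These examples therefore do not contradict the small numerical errors reported in [19]. They show that no algorithm can drive the errors of the continuous problem to zero.

The last example shows that the restriction $n\le5$ in Theorem 1 is necessary. It combines slow motion along steady states, as in [3], with a Cauchy problem in the space variable, as in [14].

**Example 3.** Let $n\ge6$, $0<\alpha\le1$, $\Omega=(0,1)^n$ and $D=\overline\Omega\setminus B_{1/2}$. Put $r=|(x_1,\dots,x_6)|$. The functions

$$
U_\Lambda(r)=\Lambda\,(1+\Lambda r^2/24)^{-2},\qquad\Lambda\ge0,
$$

solve $-\Delta U=U^2$. We claim that each $U_\Lambda$ is a uniform limit, on $\overline\Omega\setminus D$, of final states of (1).

Choose $g\ge0$ of Gevrey order $3/2$, supported in $(0,2)$, with $g(1)=\Lambda$. Let $V(r,t)=U_{g(t)}(r)$ for $0\le r\le1$. For functions $v(r,t)=\int\hat v(r,\omega)e^{it\omega}d\omega$ with $\hat v$ continuous in $r$, and for $K\ge0$, define

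$$
\|v\|_K=\int_{\mathbb R}\ \sup_{0\le r\le1}e^{(1-r)|\omega|^{\alpha/2}-Kr}\,|\hat v(r,\omega)|\,d\omega .
$$

Then $\|v\|_{L^\infty}\le\|v\|_0\le e^K\|v\|_K$. Subadditivity of $|\omega|^{\alpha/2}$ gives $\|vw\|_K\le\|v\|_0\|w\|_K$. Composition with analytic functions preserves Gevrey classes, so $|\hat V|\le Ce^{-c|\omega|^{2/3}}$ uniformly in $r$. Thus $\|V\|_0<\infty$.

The operator

$$
\mathcal Jf(r)=\int_0^r\!\int_0^\rho(\sigma/\rho)^5f(\sigma)\,d\sigma\,d\rho
$$

is a right inverse of the radial Laplacian in $\mathbb R^6$. If $|f|\le e^{br}$ with $b>0$, then $|\mathcal Jf|\le b^{-2}e^{br}$. Take $b=K+|\omega|^{\alpha/2}$ with $K>0$, and recall that $\partial^\alpha$ has symbol $(i\omega)^\alpha$. We obtain

$$
\|\mathcal Jf\|_K\le K^{-2}\|f\|_K,\qquad\|\mathcal J\partial^\alpha f\|_K\le\|f\|_K .
$$

Fix $K\ge1$ with $K^2\ge8\|V\|_0$. For small $\lambda>0$, the map

$$
v\longmapsto\mathcal J\bigl(\lambda^\alpha\partial^\alpha(V+v)-2Vv-v^2\bigr)
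$$

is a contraction on the ball $\|v\|_K\le4\lambda^\alpha\|V\|_0$. It preserves the closed subspace of real functions that vanish for $t\le0$. Let $v$ be its fixed point.

The function $y(x,t)=(V+v)(r,\lambda t)$ solves $Ly=y^2$ classically for $|x|<1$. It is even in each space variable and vanishes for $t\le0$. Multiply it by a radial cutoff that is compactly supported in $B_1$ and equals $1$ near $\overline B_{1/2}$. The result solves (1) with a bounded force supported in $D$. At $T=1/\lambda$, it differs from $U_\Lambda$ by $O(\lambda^\alpha)$ outside $D$. This proves the claim.

For each large $\Lambda$, choose a final state within distance $1$ of $U_\Lambda$, and let $x_0=(0,\Lambda^{-1/4},0,\dots,0)$. Then

$$
|y(x_0,T)|\le577,\qquad y(0,T)\ge\Lambda-1 .
$$

As $\Lambda\to\infty$, the radius $\varrho(x_0)$ stays bounded below while $x_0\to0$. Thus (10) fails, already for $\gamma=0$ and for points on the boundary.

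## 5. Conclusion

For the quadratic Caputo system in a box of dimension $2\le n\le5$, started from rest, approximate boundary regional controllability away from the actuator is not inherited from the linear part, even near zero. The ball of targets in [19] therefore cannot, in general, be replaced by a Sobolev ball, even with unlimited time and control size. For distributed actuators and rectangles away from the edges, the best worst-case relative error for $H^s$ targets of small size $\varepsilon$ has the exact order $(\log\frac1\varepsilon)^{1/2-s}$.

Several questions remain open. We do not know the best accuracy for a single scalar actuator, for which only our lower bound applies. Nor do we know whether the concentrating states of Example 3 restore some local approximate controllability when $n\ge6$. Curved boundaries and odd sources such as $y^3$ are also not covered here.
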